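# On the Complexity of Strong Equivalences of Non-Ground LP<sup>MLN</sup> Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** One LP<sup>MLN</sup> program can replace another in every context when the two are p-strongly equivalent. For ground programs this property is coNP-complete, as strong equivalence is in Answer Set Programming. We determine its complexity for programs with variables, assuming safe function-free rules without built-in predicates, and weights that are rational or hard.

Our main theorem is that p-strong equivalence of *two single constraints* is complete for the exact counting class $\mathrm{C_=P}$. This holds even if the constraints differ in one atom, use a fixed set of unary and binary predicates, and negate only one unary predicate. For whole programs with a fixed arity bound of at least two, the problem is complete for the class of intersections of a $\Pi_2^p$ language and a $\mathrm{C_=P}$ language. Without an arity bound it is coNEXP-complete.

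Hence, unless the polynomial hierarchy collapses, no condition checkable in that hierarchy characterizes even the replacement of one rule by another. It also follows that bag-set equivalence of conjunctive queries with safe negation, without comparisons, is $\mathrm{C_=P}$-complete.

## 1 Introduction

LP<sup>MLN</sup> [15] attaches the weights of Markov Logic Networks (MLN) [19] to the rules of Answer Set Programming (ASP). A belief set may violate a rule, and it pays the weight of the rule once for each violated ground instance. A rule with variables therefore counts. For example, consider

$$
\begin{aligned}
1 &: \ \leftarrow e(x,y),\ e(y,z),\ e(z,x),\ p(x),\ \mathit{not}\ p(y).\\
1 &: \ \leftarrow e(x,y),\ e(y,z),\ e(z,x),\ p(x),\ \mathit{not}\ p(z).
\end{aligned}\tag{1}
$$

Neither constraint is a renaming of the other. Yet they always charge the same amount, because a walk around a triangle leaves $p$ as often as it enters $p$. So either can replace the other in any program.

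Wang, Shen, Zhang and Zhang [21] and Lee and Luo [14] characterized such replacements for ground programs. Two programs are p-strongly equivalent exactly when they have the same SE-models and proportional weights. Deciding this is coNP-complete [14, 22], and it can be delegated to an ASP solver [14]. To simplify programs, Wang et al. gave a syntactic test for deleting one rule. They proposed to find tests for several rules by the method of Lin and Chen [17], a plan pursued in [23].

These results concern ground programs. Knowledge bases are usually written with variables, and a simplification should remain correct when the domain changes. In ASP, strong equivalence with variables is coNEXP-complete [9], and it lies in $\Pi_2^p$ when predicate arities are bounded [8]. Since weights add no complexity in the ground case, one might expect the same bounds for LP<sup>MLN</sup>. We show that the second bound fails unless the polynomial hierarchy collapses.

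The paper has three parts. Firstly, we lift the characterization of [21] to safe function-free programs without built-in predicates. Secondly, we prove the main theorem, that comparing two single constraints is $\mathrm{C_=P}$-complete, and derive the classification in Table 1. Finally, we apply the result to simplification. Deleting one rule of nonzero weight remains a syntactic matter, but deciding whether two constraints can be deleted together is $\mathrm{C_=P}$-complete.

**Table 1.** Complexity of the strong equivalences. Each class denotes a completeness result.

| Programs | Semi-strong | P-strong |
|---|---|---|
| ground [14, 22] | coNP | coNP |
| one non-ground constraint each | always holds | $\mathrm{C_=P}$ |
| non-ground, fixed arity bound $\ge 2$ | $\Pi_2^p$ | $\Pi_2^p\wedge \mathrm{C_=P}$ |
| non-ground, unbounded arity | coNEXP | coNEXP |

## 2 Preliminaries

A term is a variable or a constant. A literal is an atom or its classical negation. A rule $r$ has the form

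$$l_1\vee\dots\vee l_k\leftarrow l_{k+1},\dots,l_m,\ \mathit{not}\ l_{m+1},\dots,\mathit{not}\ l_n .$$

We write $h(r)$, $b^+(r)$ and $b^-(r)$ for the sets of literals in its head, positive body and negative body, and put $\mathit{neg}(r)=h(r)\cup b^-(r)$. A *constraint* has an empty head. There are no built-in predicates, and all rules are *safe*: each variable of $r$ occurs in $b^+(r)$.

A *program* is a finite multiset of weighted rules $w:r$, and unions keep multiplicities. The weight $w$ is a rational number written in binary, or the hard weight $\alpha$. Sums of weights are formal expressions $c+k\alpha$. Let $D$ be a finite set of constants containing those of $M$. The grounding $gr(M,D)$ has one instance $w:r\theta$ for each rule $w:r$ of $M$ and each substitution $\theta$ of its variables by elements of $D$.

An *interpretation* is a finite consistent set of ground literals. For a ground program $M$, let $M_Y$ consist of the rules satisfied by $Y$, and let $W(M,Y)$ be the exponential of their total weight. The interpretation $Y$ is a *stable model* of $M$ if it is an ASP stable model of $M_Y$ with the weights removed. Probabilities are obtained by normalizing $W$ over the stable models and letting $\alpha\to\infty$.

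Ground programs $L$ and $M$ are *semi-strongly equivalent* if $L\cup N$ and $M\cup N$ have the same stable models for every ground $N$. They are *p-strongly equivalent* if these models also have the same probabilities, and *w-strongly equivalent* if they also have the same weights.

The next notions apply to programs with or without variables. Put

$$v(r,Y)=\#\{\theta : b^+(r)\theta\subseteq Y,\ \mathit{neg}(r)\theta\cap Y=\emptyset\},\qquad \mathit{cost}(M,Y)=\sum_{w:r\in M}w\cdot v(r,Y).$$

These numbers are finite by safety. Programs $L$ and $M$ satisfy the **weight condition** if $\mathit{cost}(L,Y)-\mathit{cost}(M,Y)$ is the same for all interpretations $Y$.

For interpretations $X\subseteq Y$, a ground rule $\rho$ *excludes* $(X,Y)$ if

$$b^+(\rho)\subseteq X,\qquad b^-(\rho)\cap Y=\emptyset,\qquad h(\rho)\cap X=\emptyset,\qquad h(\rho)\cap Y\ne\emptyset .$$

Let $LSE(M)$ be the set of pairs excluded by no ground instance of a rule of $M$. For ground $M$, these are the SE-models of [21]. Constraints exclude nothing.

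Since $W(M,Y)$ is proportional to $\exp(-\mathit{cost}(M,Y))$, Lemma 1 and Theorem 1 of [21] read as follows.

**Proposition 1** ([21]). *Let $L$ and $M$ be ground programs.*

- *They are semi-strongly equivalent iff $LSE(L)=LSE(M)$.*
- *They are p-strongly equivalent iff, in addition, the weight condition holds.*
- *They are w-strongly equivalent iff they are p-strongly equivalent and $W(L,\emptyset)=W(M,\emptyset)$.*

A GapP function is the difference of two #P functions, and $\mathrm{C_=P}$ is the class of zero sets of GapP functions. We use two facts that follow from [10]. Summing a polynomial-time integer function over all strings of polynomial length gives a GapP function. Deciding whether a Boolean circuit accepts exactly half of its inputs is $\mathrm{C_=P}$-complete.

A #P value can be guessed and then verified in $\mathrm{C_=P}$. So Toda's theorem $\mathrm{PH}\subseteq \mathrm{P^{\#P}}$ [20] gives $\mathrm{PH}\subseteq\mathrm{NP^{C_=P}}$, and the polynomial hierarchy PH collapses if it contains a $\mathrm{C_=P}$-hard problem.

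The class $\Pi_2^p\wedge\mathrm{C_=P}$ consists of the languages $A\cap B$ with $A\in\Pi_2^p$ and $B\in\mathrm{C_=P}$. All hardness results use polynomial-time many-one reductions.

## 3 Strong Equivalences for Non-Ground Programs

In this section we define the three equivalences for programs with variables and characterize them without grounding. When $L$ and $M$ are given, $C$ denotes the set of their constants.

### 3.1 Notions of Strong Equivalences

**Definition 1.** Programs $L$ and $M$ are *semi-strongly equivalent* if $gr(L\cup N,D)$ and $gr(M\cup N,D)$ have the same stable models, for every program $N$ and every finite $D$ containing the constants of $L$, $M$ and $N$. They are *p-strongly* (*w-strongly*) *equivalent* if these models also have the same probabilities (weights).

**Lemma 1.** *Programs $L$ and $M$ are semi-strongly equivalent iff $LSE(L)=LSE(M)$. They are p-strongly equivalent iff, in addition, the weight condition holds. W-strong equivalence adds one further condition, which can be tested in polynomial time.*

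*Proof.* Grounding commutes with union. In a ground context, atoms with constants outside $D$ can be renamed to fresh propositional atoms. So each equivalence holds iff its ground version holds between $gr(L,D)$ and $gr(M,D)$ for all finite $D\supseteq C$.

Write $Y|_D$ for the literals of $Y$ whose constants lie in $D$. By safety,

$$\mathit{cost}(gr(M,D),Y)=\mathit{cost}(M,Y|_D),$$

and $(X,Y)\in LSE(gr(M,D))$ iff $(X|_D,Y|_D)\in LSE(M)$. A constant cost difference equals its value at $Y=\emptyset$, which does not depend on $D$. The first two claims now follow from Proposition 1.

Finally, if $k(r)$ is the number of variables of $r$, then

$$\ln W(gr(M,D),\emptyset)=\sum_{w:r\in M}w\,|D|^{k(r)}-\mathit{cost}(M,\emptyset).$$

The further condition is that these polynomials in $|D|$ agree for $L$ and $M$. ∎

### 3.2 Characterizing P-Strong Equivalence

**Definition 2.** A *pattern* is a finite consistent set of literals whose terms are variables or constants from $C$. Two patterns are *isomorphic*, written $A\cong B$, if a bijective renaming of variables maps one onto the other. By $\hom(A,Y)$ we denote the number of substitutions $\theta$ of the variables of $A$ such that $A\theta\subseteq Y$.

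For each substitution $\theta$, expand the product $\prod_{l\in \mathit{neg}(r)}(1-[l\theta\in Y])$, where $[\cdot]$ is $1$ for a true statement and $0$ otherwise. Summing over $\theta$ gives

$$v(r,Y)=\sum_{S\subseteq \mathit{neg}(r)}(-1)^{|S|}\hom\big(b^+(r)\cup S,\ Y\big).\tag{2}$$

Inconsistent sets of literals contribute zero.

The following lemma goes back to Lovász [18]. We include the proof because of constants and classical negation.

**Lemma 2.** *Let $D_0$ consist of $C$ and $k$ further constants. For pairwise non-isomorphic patterns $A$ with at most $k$ variables, the functions $\hom(A,\cdot)$ are linearly independent on the interpretations over $D_0$.*

*Proof.* Let $\mathrm{inj}(A,Y)$ count only the substitutions that are injective and avoid $C$. Classify substitutions by which variables they identify with each other or with constants of $C$. This writes $\hom(A,\cdot)$ as $\mathrm{inj}(A,\cdot)$ plus terms $\mathrm{inj}(A',\cdot)$ in which $A'$ has fewer variables. A nontrivial combination of the functions $\hom$ is therefore a nontrivial combination of functions $\mathrm{inj}$ of non-isomorphic patterns.

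In the latter combination, choose a pattern $A$ with nonzero coefficient and the fewest literals. Replace its variables by distinct constants of $D_0\setminus C$, obtaining an interpretation $Y$. If $|A'|\ge|A|$ and $\mathrm{inj}(A',Y)>0$, then some injective substitution maps $A'$ onto $Y$, so $A'\cong A$. Hence the combination is nonzero at $Y$. ∎

For a pattern $A$, define

$$\kappa(M,A)=\sum_{w:r\in M} w\sum_{\substack{S\subseteq \mathit{neg}(r)\\ b^+(r)\cup S\,\cong\, A}}(-1)^{|S|}.$$

**Theorem 1.** *The weight condition holds iff $\kappa(L,A)=\kappa(M,A)$ for every nonempty pattern $A$. Hence $L$ and $M$ are p-strongly equivalent iff these equalities hold and $LSE(L)=LSE(M)$.*

*Proof.* By (2), $\mathit{cost}(M,\cdot)=\sum_A\kappa(M,A)\hom(A,\cdot)$, with one $A$ from each isomorphism class. The empty pattern gives the constant function $1$. Apply Lemma 2 to the rational parts and to the coefficients of $\alpha$, and then use Lemma 1. ∎

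**Example 1.** Let $P$ be the common positive body of the constraints (1). Their expansions are

$$\hom(P,\cdot)-\hom(P\cup\{p(y)\},\cdot)\qquad\text{and}\qquad\hom(P,\cdot)-\hom(P\cup\{p(z)\},\cdot).$$

The first terms are matched by the identity, and the second terms by a rotation of the triangle. So the constraints are p-strongly equivalent. Different terms are matched by different renamings, and this freedom is the source of the hardness proved next.

## 4 Complexity of Strong Equivalences

We first treat the two conditions of Lemma 1 by adapting standard arguments. We then construct a gadget, called a switch, and use it to prove the main theorem. The last subsection combines the results.

### 4.1 The Weight Condition and the SE-Models

**Lemma 3.** *Deciding the weight condition is in $\mathrm{C_=P}$, with no bound on arities.*

*Proof.* Let every rule have at most $k$ variables and at most $\ell$ literals. By (2) and Lemma 2, it suffices to test the interpretations over $D_0$.

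For a ground instance $\rho$ over $D_0$, let $\chi_\rho(Y)$ indicate that $Y$ violates $\rho$. Clear the denominators of the rational weights, and treat rational and hard weights separately. The condition then says that two functions

$$F_i(Y)=\sum_\rho c_{i,\rho}\big(\chi_\rho(Y)-\chi_\rho(\emptyset)\big),\qquad i=1,2,$$

vanish identically. Here $\rho$ ranges over the instances of both programs, and the integers $c_{i,\rho}$ are computable in polynomial time.

Choose $Y$ at random. Independently for each ground atom $a$ over $D_0$ and the predicates of the programs, include $a$, $\neg a$ or neither, each with probability $1/3$. The condition holds iff

$$9^\ell\,\mathbb E[F_1^2+F_2^2]=0 .$$

Expand the left side as a sum over pairs $(\rho,\rho')$. The event that both instances are violated is a conjunction of conditions on at most $2\ell$ independent atoms. So each summand is an integer computable in polynomial time, and the sum is a GapP function. ∎

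For ground programs this sum has polynomially many terms, so the weight condition is then decidable in polynomial time.

**Lemma 4.** *Deciding $LSE(L)=LSE(M)$ is coNEXP-complete, and it is $\Pi_2^p$-complete for every fixed arity bound of at least two. Hardness holds when all weights are zero.*

*Proof.* Suppose that an instance $\rho$ of one program excludes $(X,Y)$ and that no instance of the other program does. Restrict the pair to the predicates of the programs, and to the constants in $C$ or in $\rho$. By safety, the restricted pair still separates the programs. It has exponential size in general and polynomial size for bounded arity. Guessing it together with $\rho$, and checking all instances of the other program, gives both upper bounds.

For hardness, let $\Phi$ be a set of clauses without function symbols or equality, with a nonempty set $C$ of constants. Take a fresh unary predicate $d$ and a fresh propositional atom $g$. Let $\delta$ list the atoms $d(c)$ for $c\in C$. Let $K$ contain the rule

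$$0:\ p(x_1,\dots,x_t)\leftarrow d(x_1),\dots,d(x_t)$$

for each predicate $p$ of $\Phi$. Put $M_\Phi=K\cup\{0:g\leftarrow\delta\}$. The program $L_\Phi$ consists of $K$ and one rule

$$0:\ g\leftarrow \delta,\ d(x_1),\dots,d(x_t),\ B,\ \mathit{not}\ H$$

for each clause of $\Phi$. Here $x_1,\dots,x_t$ are the variables of the clause, $B$ its negated atoms, and $H$ its unnegated atoms. Every pair excluded by $L_\Phi$ is excluded by $M_\Phi$.

Suppose that $\Phi$ is unsatisfiable, and let $(X,Y)$ be excluded by $M_\Phi$ but not by $K$. Then $\delta\subseteq X$ and $g\in Y\setminus X$. Moreover, $X$ and $Y$ agree on the atoms of $\Phi$ over $C$. These atoms falsify some instance of a clause, and the corresponding instance in $L_\Phi$ excludes $(X,Y)$.

If instead $\Phi$ has a Herbrand model $I$, then $(I\cup\delta,\ I\cup\delta\cup\{g\})$ is excluded by $M_\Phi$ only. Thus $LSE(L_\Phi)=LSE(M_\Phi)$ iff $\Phi$ is unsatisfiable. Unsatisfiability of such clause sets is coNEXP-hard [16].

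For arity two, take a sentence $\forall\bar a\,\exists\bar b\,\psi$ with $\psi$ in 3-CNF. Use the constants $0$, $1$ and the triples $t\in\{0,1\}^3$. Let $\Phi$ contain the following positive clauses:

- $\mathit{bit}_k(t,t_k)$ for every triple $t$ and $k=1,2,3$;
- $\mathit{sat}_j(t)$ whenever $t$ satisfies the $j$th clause of $\psi$;
- $\mathit{val}_a(0)\vee \mathit{val}_a(1)$ for each $a\in\bar a$.

Add one negative clause. It denies the conjunction of all atoms $\mathit{val}_a(x_a)$, $\mathit{sat}_j(y_j)$ and $\mathit{bit}_k(y_j,x_e)$, where $e$ is the $k$th variable of the $j$th clause. The minimal models of the positive clauses correspond to the assignments to $\bar a$. Such a model satisfies the negative clause iff no assignment to $\bar b$ makes $\psi$ true. So $\Phi$ is unsatisfiable iff the sentence is true. ∎

### 4.2 The Switch

Two negated atoms produce four terms in (2). We construct a pattern in which the two middle terms each select one "terminal", while the two outer terms are symmetric in all terminals. The construction adapts the valuation technique of Hubička, Konečný and Nešetřil [13] for extending partial isomorphisms in the sense of Hrushovski [12].

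**Definition 3** (switch). Let $T$ be a set of at least three variables, called *terminals*. Matrices below are indexed by $T\times T$ and have entries in $\mathbb F_2$. We introduce two further kinds of variables.

- A *node* is a pair $\langle x,\xi\rangle$ of an element $x\in T$ and a matrix $\xi$.
- A *check* is a triple $q=(z,y,(\xi_x)_{x\in T\setminus\{z\}})$ with $z,y\in T$ and $\sum_{x\ne z}\xi_x(z,y)=1$.

The pattern $G$ contains, for each check $q$, the atom $\mathit{out}(q,y)$ and the atoms $\mathit{in}(q,\langle x,\xi_x\rangle)$ for $x\neq z$.

Fix matrices $\xi^*_x$, for $x\in T$, such that

$$\sum_{x\ne z}\xi^*_x(z,y)=[z=y]\qquad\text{for all } z,y\in T.\tag{3}$$

For example, for each $z$ put a $1$ at position $(z,z)$ of one matrix $\xi^*_x$ with $x\ne z$, and let all other entries be $0$. Let $\mu_x$ be the atom $\mathit{mark}(\langle x,\xi^*_x\rangle)$. For $U\subseteq T$, put

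$$G[U]=G\cup\{\mu_x:x\in U\}.$$

A terminal $y$ is *selected* if there is an atom $\mathit{out}(q,y)$ such that all nodes joined to $q$ by $\mathit{in}$ are marked.

Since $|T|\geq3$, every node belongs to some check and so occurs in $G$.

**Lemma 5.** *Let $t\in T$, and let $\pi$ be a permutation of $T$.*

1. *The only selected terminal of $G[T\setminus\{t\}]$ is $t$.*
2. *$\pi$ extends to an isomorphism from $G[T\setminus\{t\}]$ to $G[T\setminus\{\pi t\}]$.*
3. *If $U=T$ or $|U|=|T|-2$, then $\pi$ extends to an automorphism of $G[U]$.*

*Proof.* In $G[T\setminus\{t\}]$, a check whose nodes are all marked must have $z=t$ and $\xi_x=\xi_x^*$ for $x\ne t$. By (3), such a triple is a check iff $y=t$. This proves item 1.

The pattern $G$ has two families of automorphisms. In both, the action on checks is induced by the action on nodes and terminals.

**(a)** For any permutations $\sigma,\pi$ of $T$, map each terminal $y$ to $\pi y$. Map each node $\langle x,\xi\rangle$ to $\langle\sigma x,\xi'\rangle$, where $\xi'(\sigma z,\pi y)=\xi(z,y)$.

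**(b)** Take matrices $(\eta_x)_{x\in T}$ such that

$$\sum_{x\ne z}\eta_x(z,y)=0\qquad\text{for all }z,y\in T.\tag{4}$$

Fix the terminals, and map $\langle x,\xi\rangle$ to $\langle x,\xi+\eta_x\rangle$.

Call $z$ *visible* for $U$ if $T\setminus\{z\}\subseteq U$. We claim that, if $\sigma z=\pi z$ for every $z$ visible for $U$, then $\pi$ extends to an isomorphism $G[U]\to G[\sigma U]$.

The map (a) sends the marked nodes of $G[U]$ to nodes $\langle x,\zeta_x\rangle$ with $x\in\sigma U$. If $z$ is visible for $U$, then (3) gives

$$\sum_{x\ne\sigma z}\zeta_x(\sigma z,\pi y)=[z=y]=[\sigma z=\pi y].$$

So the matrices $\zeta_x$ satisfy (3) in every row visible for $\sigma U$. Put $\eta_x=\zeta_x+\xi^*_x$ for $x\in\sigma U$. Then (4) holds in those rows.

For each remaining row $z$ there is some $x\notin\sigma U$ with $x\ne z$. Choose row $z$ of this $\eta_x$ so that (4) holds, taking all other unspecified entries to be zero. Different rows do not interfere. Now (b) sends $\langle x,\zeta_x\rangle$ to $\langle x,\xi_x^*\rangle$ for all $x\in\sigma U$. Composing (a) and (b) proves the claim.

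Item 2 and the case $U=T$ follow with $\sigma=\pi$. If $|U|=|T|-2$, no element is visible, and we take $\sigma$ to be the identity. ∎

### 4.3 Comparing Two Constraints

We reduce from a problem on polynomials over $\mathbb F_2$ of the form

$$f(a)=\sum_{j=1}^m a_{i(j,1)}\,a_{i(j,2)}\,a_{i(j,3)},\qquad a\in\{0,1\}^n.\tag{5}$$

A monomial may repeat an input. Let $O_i=\{(j,k): i(j,k)=i\}$ be the set of occurrences of input $i$, and put $\mathrm{gap}(f)=\sum_a(-1)^{f(a)}$. The next lemma uses the usual encoding of circuits by cubic polynomials (compare [7]).

**Lemma 6.** *Deciding whether $\mathrm{gap}(f)=0$ is $\mathrm{C_=P}$-hard, even if $1\le|O_i|\le12$ for all $i$.*

*Proof.* Take a circuit of NAND gates and copy gates in which every input or gate feeds at most two gates. Give each input or gate $g$ a variable $z_g$. Put $e_g=z_g+z_{g'}z_{g''}+1$ for a NAND gate with arguments $g',g''$, and $e_g=z_g+z_{g'}$ for a copy gate. With a further variable $y_g$ for each gate, let

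$$f=z_{\mathrm{output}}+\sum_g y_ge_g .$$

Summing over the $y_g$ removes all assignments with some $e_g\neq0$. So $\mathrm{gap}(f)$ is a power of two times the number of rejected inputs minus the number of accepted inputs. Each variable occurs in at most four monomials. Pad the monomials to length three by repetition, and drop unused variables. ∎

Fix $f$ as in Lemma 6. Let $V=\mathbb F_3^3$, whose bases have determinant $\pm1$. For $b\in\{0,1\}$, put

$$u_1(b)=(1,b,0),\qquad u_2(b)=(0,1,b),\qquad u_3(b)=(b,0,1).$$

The vectors $u_k(0)$ form the standard basis, and in $\mathbb F_3$ we have

$$\det\big(u_1(b_1),u_2(b_2),u_3(b_3)\big)=1+b_1b_2b_3=(-1)^{b_1b_2b_3}.\tag{6}$$

For $c\in\{+1,-1\}$ we build a pattern $P^c$ from three parts.

**The chain.** Take variables $s_{j,\varepsilon}$ for $0\le j\le m$ and $\varepsilon=\pm1$, and variables $p_{j,v}$ for $1\le j\le m$ and $v\in V$. For each $j\geq 1$, each $\varepsilon$ and each basis $(v_1,v_2,v_3)$ of $V$, include the atom

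$$\mathit{step}\big(s_{j-1,\varepsilon},\ s_{j,\,\varepsilon\det(v_1,v_2,v_3)},\ p_{j,v_1},\ p_{j,v_2},\ p_{j,v_3}\big).$$

Include also $\mathit{first}(s_{0,+1})$ and $\mathit{last}(s_{m,c})$. Only this last atom depends on $c$.

**The terminals.** For each input $i$, let $T_i$ be the set of functions $\tau:O_i\to V$, each regarded as a variable. Include the atom $\mathit{proj}_k(\tau,p_{j,\tau(j,k)})$ for every $\tau\in T_i$ and $(j,k)\in O_i$. Define two distinct terminals $\tau_{i,0}$ and $\tau_{i,1}$ by $\tau_{i,b}(j,k)=u_k(b)$.

**The switches.** For each $i$, take a switch $G_i$ on $T_i$, with its own nodes and checks. Include $G_i[T_i\setminus\{\tau_{i,0},\tau_{i,1}\}]$.

Let $E$ consist of the $2n$ omitted marks $\mu_{\tau_{i,b}}$, and let $r^c$ be the constraint

$$\leftarrow P^c,\ \mathit{not}\ E .$$

It is safe. Since $|T_i|\le27^{12}$, the size of each switch is bounded by an absolute, though very large, constant. So $r^c$ is computable in polynomial time.

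A set $S\subseteq E$ *sets input $i$ to $b$* if it contains $\mu_{\tau_{i,1-b}}$ but not $\mu_{\tau_{i,b}}$. The $i$th switch of $P^c\cup S$ is then $G_i[T_i\setminus\{\tau_{i,b}\}]$. If $S$ contains both marks or neither, input $i$ is *unset*. For $a\in\{0,1\}^n$, let $S_a$ be the set that sets each input $i$ to $a_i$. Put $Z^c=P^c\cup S_{(0,\dots,0)}$.

**Lemma 7.**

1. *If $S$ leaves some input unset, then $P^{+1}\cup S\cong P^{-1}\cup S$.*
2. *$P^c\cup S_a\cong Z^{c\cdot(-1)^{f(a)}}$ for all $c$ and $a$.*
3. *$Z^{+1}\not\cong Z^{-1}$.*

*Proof.* Let $g=(g_1,\dots,g_m)$ be a tuple of invertible linear maps of $V$. Put $d_0=1$ and $d_j=\det g_1\cdots\det g_j$. Let $g$ act on the chain and on the terminals by

$$s_{j,\varepsilon}\mapsto s_{j,\varepsilon d_j},\qquad p_{j,v}\mapsto p_{j,g_jv},\qquad (g\tau)(j,k)=g_j\,\tau(j,k).$$

This action preserves the $\mathit{proj}_k$ atoms and the $\mathit{first}$ atom. It preserves the $\mathit{step}$ atoms because determinants are multiplicative. It sends $\mathit{last}(s_{m,c})$ to $\mathit{last}(s_{m,cd_m})$. The switches are disjoint and meet the rest of the pattern only in their terminals. So the action can be extended over each switch separately.

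For item 1, choose a monomial $j$ that contains an unset input. For each position $k$ of this monomial whose input is set, say to $b$, consider the vector $u_k(b)$. There are at most two such vectors, so they lie in a plane. Let $g_j$ fix this plane pointwise and negate a vector outside it. Let the other components of $g$ be the identity. Then $d_m=-1$.

If input $i$ is set to $b$, then $g$ fixes $\tau_{i,b}$, and Lemma 5(2) extends $g$ to an automorphism of the $i$th switch. If input $i$ is unset, Lemma 5(3) does so. This gives the required isomorphism.

For item 2, let $g_j$ send $u_k(a_{i(j,k)})$ to $u_k(0)$ for $k=1,2,3$. By (6), this defines an invertible map, and $d_m=(-1)^{f(a)}$. Moreover, $g\tau_{i,a_i}=\tau_{i,0}$ for every $i$. Lemma 5(2) extends $g$ over all switches.

For item 3, call a variable $p$ *$k$-selected* if the pattern contains $\mathit{proj}_k(\tau,p)$ for a selected terminal $\tau$. Call a $\mathit{step}$ atom *active* if its last three arguments are $1$-, $2$- and $3$-selected, in this order. These notions are preserved by isomorphisms.

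By Lemma 5(1), the selected terminals of $Z^c$ are the $\tau_{i,0}$. So the $k$-selected variables are the $p_{j,u_k(0)}$, and the active atoms are those leading from $s_{j-1,\varepsilon}$ to $s_{j,\varepsilon}$ through the standard basis. Hence active atoms lead from the argument of $\mathit{first}$ to the argument of $\mathit{last}$ iff $c=+1$. ∎

We can now prove the main result.

**Theorem 2.** *Deciding whether two safe function-free constraints of weight $1$, without built-in predicates, are p-strongly equivalent is $\mathrm{C_=P}$-complete. Hardness holds under all of the following restrictions together:*

- *the constraints differ in one positive body atom;*
- *they contain no constants and no classical negation;*
- *they use a fixed set of unary and binary predicates;*
- *default negation is applied to only one predicate, which is unary.*

*The same is true for w-strong equivalence, and for hard constraints.*

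*Proof.* Constraints exclude nothing, so membership follows from Lemmas 1 and 3.

For hardness, expand $v(r^{+1},Y)-v(r^{-1},Y)$ by (2). By Lemma 7(1), the terms for sets $S$ that leave an input unset cancel. The remaining sets are the $S_a$, each of size $n$. Lemma 7(2) gives, for every $Y$,

$$v(r^{+1},Y)-v(r^{-1},Y)=(-1)^n\,\mathrm{gap}(f)\,\big(\hom(Z^{+1},Y)-\hom(Z^{-1},Y)\big).\tag{7}$$

The last factor vanishes at $Y=\emptyset$. By Lemmas 7(3) and 2, it does not vanish everywhere. So the weight condition holds iff $\mathrm{gap}(f)=0$, whether the common weight is $1$ or $\alpha$. Lemmas 1 and 6 give hardness.

It remains to reduce the arity. Replace each atom $\mathit{step}(t_1,\dots,t_5)$ by the atoms $\mathit{step}_1(o,t_1),\dots,\mathit{step}_5(o,t_5)$, using a fresh variable $o$ for each replaced atom. An isomorphism of the old patterns extends to the fresh variables. An isomorphism of the new patterns restricts to one of the old patterns, since the fresh variables are exactly the first arguments of the $\mathit{step}_k$ atoms. So Lemma 7 and (7) remain true.

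Finally, the two constraints have the same number of variables, and neither has an instance violated by $\emptyset$. The additional condition for w-strong equivalence in Lemma 1 therefore holds. ∎

The theorem transfers to two related formalisms. Under *bag-set semantics*, the multiplicity of an answer to a union of conjunctive queries is the number of satisfying assignments that produce it, summed over the disjuncts. A clause is *safe* if each of its variables occurs in a negative literal.

**Corollary 1.** *In the absence of function symbols and built-in predicates, the following problems are $\mathrm{C_=P}$-complete.*

1. *Bag-set equivalence of conjunctive queries with safe negation, and of unions of such queries.*
2. *Deciding whether two MLNs over the same signature, consisting of safe clauses with rational weights, define the same distribution on every finite domain. One clause in each MLN suffices for hardness.*

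*Proof.* For item 1, translate each disjunct $q(\bar t)\leftarrow B$ into $1:\ \leftarrow B,\mathit{ans}(\bar t)$, where $\mathit{ans}$ is fresh. The cost of $Y$ is the total multiplicity of the tuples listed in $\mathit{ans}$. So two unions are equivalent iff their translations satisfy the weight condition, and Lemma 3 applies. The bodies of $r^{+1}$ and $r^{-1}$ give hardness.

For item 2, a safe clause has the same violated instances as a safe constraint, and conversely. On each domain, the MLN distribution is proportional to $\exp(-\mathit{cost})$. Equality of all these distributions is thus the weight condition. ∎

### 4.4 Comparing Whole Programs

**Theorem 3.** *For safe function-free programs without built-in predicates, with rational or hard weights, p-strong and w-strong equivalence are*

1. *complete for $\Pi_2^p\wedge\mathrm{C_=P}$, for every fixed arity bound of at least two;*
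2. *coNEXP-complete, when arities are unbounded.*

*Proof.* The upper bounds follow from Lemmas 1, 3 and 4, together with $\mathrm{C_=P}\subseteq\mathrm{PSPACE}\subseteq\mathrm{coNEXP}$. Lemma 4 gives hardness for item 2, since zero weights satisfy all conditions on weights.

For item 1, reduce the $\Pi_2^p$ language to unsatisfiability of a clause set $\Phi$ of arity two, as in Lemma 4. Reduce the $\mathrm{C_=P}$ language to $\mathrm{gap}(f)=0$. Consider

$$L=L_\Phi\cup\{1:r^{+1}\},\qquad M=M_\Phi\cup\{1:r^{-1}\}.$$

The constraints do not affect $LSE$, and the other rules do not affect the cost. So $L$ and $M$ are p-strongly, or w-strongly, equivalent iff $\Phi$ is unsatisfiable and $\mathrm{gap}(f)=0$. ∎

## 5 Simplifying Non-Ground Programs

We now ask how far syntactic simplification extends to rules with variables. We first consider the deletion of rules, and then give two classes of programs whose weights are easier to compare. Extending the terminology of [21], we call a program *valid* if it is p-strongly equivalent to the empty program.

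For one rule of nonzero weight, the test of [21] carries over, with a case for inconsistent bodies.

**Proposition 2.** *A rule $w:r$ with $w\neq0$ is valid iff $b^+(r)\cap \mathit{neg}(r)\ne\emptyset$, or $b^+(r)$ is inconsistent, or $r$ contains no literal.*

*Proof.* In the first two cases, no instance is ever violated or excludes a pair. In the third case, the rule is a constraint of constant cost.

Suppose that none of the cases holds. If $b^+(r)\neq\emptyset$, replace its variables by distinct fresh constants to obtain $Y$. Then $v(r,Y)>0=v(r,\emptyset)$. If $b^+(r)=\emptyset$, then $r$ is ground. It is violated by $\emptyset$, but not by $\{l\}$ for $l\in \mathit{neg}(r)$. In both situations the weight condition fails. ∎

With a second rule, the situation changes.

**Theorem 4.** *The following hold over a fixed set of unary and binary predicates.*

1. *Validity of a program consisting of two constraints is $\mathrm{C_=P}$-complete.*
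2. *P-strong equivalence of negation-free disjunctive programs with two rules each is $\mathrm{C_=P}$-hard.*

*Proof.* For item 1, membership follows from Lemmas 1 and 3. By (7), the program $\{1:r^{+1},\ -1:r^{-1}\}$ is valid iff $\mathrm{gap}(f)=0$.

For item 2, let $\hat r^c$ have body $P^c$, and let its head be the disjunction of $E$. Then $v(\hat r^c,\cdot)=v(r^c,\cdot)$. The programs $\{1:\hat r^{+1},\ 0:\hat r^{-1}\}$ and $\{0:\hat r^{+1},\ 1:\hat r^{-1}\}$ have the same unweighted rules, and hence the same SE-models. Again (7) applies. ∎

Assume that PH does not collapse. Theorems 2 and 4 then have the following consequences for rules with unboundedly many variables.

- No condition checkable in PH characterizes the replacement of one constraint by another, or the deletion of two constraints. This covers conditions that make polynomially many subsumption or isomorphism tests.
- No sound rewriting calculus with polynomial-time checkable steps derives all such equivalences by derivations of polynomial size.
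- The solver-based test of [14] has no non-ground version that runs in polynomial time with calls to a ground ASP solver.

The hard instances need many literals in $\mathit{neg}(r)$, and a predicate that occurs with both polarities. Without either one of these features, isomorphism tests suffice.

**Proposition 3.** *The weight condition is decidable in polynomial time with a graph isomorphism oracle in each of the following cases.*

1. *For every rule $r$, the size of $\mathit{neg}(r)$ is at most logarithmic in the input length.*
2. *There is no classical negation, and no predicate of $L\cup M$ occurs both in some $b^+(r)$ and in some $\mathit{neg}(r')$.*

*In both cases, p-strong equivalence for bounded arity is in $\Pi_2^p$.*

*Proof.* Isomorphism of patterns reduces to graph isomorphism. In case 1, the expansions (2) have polynomial size. Group their terms into isomorphism classes and apply Theorem 1.

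In case 2, group the rules by the isomorphism class of $b^+(r)\cup \mathit{neg}(r)$. The predicate of an atom determines its polarity, so rules in one group have the same function $v(r,\cdot)$. If $L$ and $M$ give the same total weight to each group with a nonempty pattern, the weight condition holds.

Otherwise, choose a group with different totals whose pattern $A$ is largest. Groups with equal totals cancel in $\kappa(L,A)-\kappa(M,A)$. Every other group with different totals has a pattern that is no larger than $A$ and not isomorphic to it, so it contributes nothing. Hence $\kappa(L,A)\ne\kappa(M,A)$, and the condition fails by Theorem 1.

The last claim follows from Lemmas 1 and 4, since graph isomorphism is in NP. ∎

## 6 Conclusion and Future Work

We have classified semi-strong, p-strong and w-strong equivalence of safe function-free LP<sup>MLN</sup> programs without built-in predicates, for unbounded arity and for each arity bound of at least two. For ground programs, comparing weights is the easy part of the problem. With variables it is $\mathrm{C_=P}$-complete, already for one constraint on each side.

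The closest related work, apart from [14, 21, 22] and the non-ground ASP results [8, 9], comes from database theory. Chaudhuri and Vardi [4] showed that conjunctive queries without negation are equivalent under counting semantics exactly when they are isomorphic. Cohen, Sagiv and Nutt [5] proved that equivalence of count queries with negation is decidable. To our knowledge its exact complexity was open, and Corollary 1 settles it for queries without comparisons. Badia et al. [1] study queries with negative information over semirings, and obtain $\Pi_2^p$- and coNEXP-completeness results for lattice and provenance semantics. Ground weight identities also appear in proof complexity [11], where they have recently been shown to admit short derivations [2].

In the hardness proof, moving a sign along a chain is the idea of Cai, Fürer and Immerman [3]. Curticapean [6] used such twisted pairs to filter homomorphism counts. The new step here is the switch, which makes two negated atoms behave as one Boolean choice inside a single rule.

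Several questions remain. The switches are very large, and it would be useful to know the smallest rules on which this phenomenon appears. We have not classified programs with only unary predicates, or programs with arithmetic comparisons and aggregates. Finally, Theorem 1 and Proposition 3 suggest a procedure for simplifying programs before grounding, which remains to be evaluated.
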